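# Optimal spectral approximation for the separable covariance mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\sum_{r=1}^RA_rXB_r$, where the $(d\times n)$-matrix $X$ has independent standardized entries. Deitmar (2026) approximated normalized traces of the resolvents of $\frac1nYY^*$ and $\frac1nY^*Y$ with error $O(Rn^{\varepsilon-1/2})$, assuming six moments and non-degenerate coefficients. This paper determines the true size of the error. The only condition kept on the coefficients is that $X\mapsto Y$ be bounded in the Frobenius norm. With four moments, the expected error is $O(1/n)$ uniformly in $R$, and for bounded $R$ the error has a Poisson tail on this scale. With two moments, the rate is a truncated fourth moment of the entries. Matching lower bounds are proved for the rate and for the Poisson tail.

## 1 Introduction

The law of Marchenko and Pastur (1967) describes the singular values of a data matrix $\Sigma^{1/2}X$, whose columns are independent. Separable models $\Sigma_1^{1/2}X\Sigma_2^{1/2}$ add dependence between the columns, and moving averages lead to sums of such products. Deitmar (2026) unified these cases in the separable covariance mixture model
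$$Y=\mathcal L(X):=\sum_{r=1}^RA_rXB_r ,\tag{1.1}$$
whose coefficients $A_r\in\mathbb C^{d\times d}$ and $B_r\in\mathbb C^{n\times n}$ need not commute. Theorem 2.4 of that paper assumes the following.

- (A1) $d\le c_*n$.
- (A2) $\sum_r\|A_r\|^2\le\sigma^2$ and $\sum_r\|B_r\|^2\le\sigma^2$.
- (A3) The entries of $X$ have bounded sixth moments.
- (A4) All eigenvalues of $\sum_rA_rA_r^*$, $\sum_rB_r^*B_r$, $(\frac1n\operatorname{tr}A_rA_s^*)_{r,s}$ and $(\frac1n\operatorname{tr}B_s^*B_r)_{r,s}$ are at least $\tau>0$.

It states that, for large $n$, normalized resolvent traces lie within $CRn^{(\varepsilon-1)/2}$ of deterministic equivalents, outside an event of probability $CR^2n\exp(-n^\varepsilon/(CR^2))$.

Theorem 2.4 below removes (A3) and (A4) and weakens (A2) to boundedness of $\mathcal L$. Every linear map on $\mathbb C^{d\times n}$ has the form (1.1) for some $R$, so all bounded linear images of $X$ are covered. If $p\in(2,4]$ moments are bounded, the expected error is $O(n^{1-p/2})$. Under (A1)–(A4), the error is at most $C(1+t)/n$ outside an event of probability $8\exp(-\min(t^2,t\log(n)/R))$.

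The proof rests on three results, stated in Section 3:

- a concentration inequality on the scale $1/n$ which needs no exponential moments (Theorem 3.2),
- an expansion of the expected resolvent, in which third moments act to first order only on blocks that the covariance matrices do not see (Theorem 3.3),
- a Gaussian comparison which exchanges the entries with the heaviest tails first (Theorem 3.4).

Theorem 2.5 gives an anisotropic version, and Theorem 2.6 contains the lower bounds.

### 1.1 Model and notation

Throughout, the entries of $X$ are independent and complex, with $\mathbb EX_{ij}=0$ and $\mathbb E|X_{ij}|^2=1$. For $z\in\mathbb C\setminus[0,\infty)$, let $w$ be the square root of $z$ with $\operatorname{Im}w>0$, and put
$$S=\tfrac1nYY^*,\quad\tilde S=\tfrac1nY^*Y,\quad\mathbf R(z)=(S-z)^{-1},\quad\tilde{\mathbf R}(z)=(\tilde S-z)^{-1},$$
$$\hat\delta^{(A)}_{rs}(z)=\tfrac1n\operatorname{tr}\big(A_rA_s^*\mathbf R(z)\big),\qquad\hat\delta^{(B)}_{rs}(z)=\tfrac1n\operatorname{tr}\big(B_s^*B_r\tilde{\mathbf R}(z)\big).$$
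The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For a square matrix, $\operatorname{Re}K=(K+K^*)/2$ and $\operatorname{Im}K=(K-K^*)/(2\mathbf i)$.

Positions in $X$ are written $\alpha=(i,j)$. The tails of the entries are measured by
$$\ell_\alpha=\mathbb E\min\Big(|X_\alpha|^2,\frac{|X_\alpha|^4}n\Big),\qquad\ell=\max_\alpha\ell_\alpha,$$
$$\Lambda=1+\frac1n\sum_\alpha\ell_\alpha,\qquad\Lambda_R=1+\sum_\alpha\mathbb E\min\Big(\frac{|X_\alpha|^4}{n^2},R^2\Big).$$
One has $\Lambda_R\le R\Lambda$. Also $\frac3{4n}\le\ell_\alpha\le1$, because $\min(s,s^2/n)\ge(s-\frac14)/n$ for $s\ge0$.

### 1.2 Deterministic equivalents

The dual system of Deitmar (2026) reads
$$\begin{aligned}T&=-\frac1z\Big(I_d+\sum_{r,s}\delta^{(B)}_{rs}A_rA_s^*\Big)^{-1},&\delta^{(A)}_{rs}&=\tfrac1n\operatorname{tr}(A_rA_s^*T),\\ \tilde T&=-\frac1z\Big(I_n+\sum_{r,s}\delta^{(A)}_{rs}B_s^*B_r\Big)^{-1},&\delta^{(B)}_{rs}&=\tfrac1n\operatorname{tr}(B_s^*B_r\tilde T).\end{aligned}\tag{1.2}$$
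No non-degeneracy is needed to solve it if the sign condition is placed on $T$ and $\tilde T$.

**1.1 Proposition** (Deterministic equivalents). *For arbitrary coefficients and $z\in\mathbb C\setminus[0,\infty)$, the system (1.2) has exactly one solution with $\operatorname{Im}(wT)\succ0$ and $\operatorname{Im}(w\tilde T)\succ0$. It is holomorphic in $z$, and $\frac1n\operatorname{tr}\tilde T(z)$ is the Stieltjes transform of a probability measure $\nu$ on $[0,\infty)$. Under (A4) and for $\operatorname{Im}z>0$, it is the solution from Theorem 1.1 of Deitmar (2026).*

### 1.3 The matrix Dyson equation and earlier rates

For a centered random $(d\times n)$-array $x$ with finite variances, define
$$H(x)=\frac1{\sqrt n}\begin{pmatrix}0&\mathcal L(x)\\\mathcal L(x)^*&0\end{pmatrix},\qquad\mathcal S_x[K]=\mathbb E[H(x)KH(x)].$$
Given a matrix $\Omega$ with $\operatorname{Im}\Omega\succ0$, the matrix Dyson equation is
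$$-\Gamma^{-1}=\Omega+\mathcal S_x[\Gamma],\qquad\operatorname{Im}\Gamma\succ0.\tag{1.3}$$

Theorem 2.1 of Helton et al. (2007) states the following. If $\operatorname{Re}V\succ0$ and $\varphi$ is an analytic self-map of $\{W:\operatorname{Re}W\succ0\}$ which is bounded on bounded sets, then $W\mapsto(V+\varphi(W))^{-1}$ has exactly one fixed point in this set, and all its orbits converge to that point.

Take $W=-\mathbf i\Gamma$, $V=-\mathbf i\Omega/2$ and $\varphi=V+\mathcal S_x$. Then (1.3) has a unique solution $\Gamma_x(\Omega)$, which is the limit of
$$\Gamma_0=-\Omega^{-1},\qquad\Gamma_{k+1}=-(\Omega+\mathcal S_x[\Gamma_k])^{-1}.\tag{1.4}$$
The iterates are holomorphic in $\Omega$ and have norm at most $1/\lambda_{\min}(\operatorname{Im}\Omega)$. Both properties pass to $\Gamma_x$.

Let $J=\operatorname{diag}(I_d,-I_n)$. Call $K^{\rm ev}=\frac12(K+JKJ)$ the *even* part of $K$ and $K^{\rm od}=K-K^{\rm ev}$ its *odd* part. Since $H(x)$ is odd, uniqueness gives
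$$\Gamma_x(J\Omega J)=J\,\Gamma_x(\Omega)\,J.\tag{1.5}$$

The closest results for general $\mathcal L$ concern (1.3). For Gaussian entries, Bandeira et al. (2023) show that the expected resolvent of $H(X)$ is within $O(1/n)$ of $\Gamma_X$. Brailovskaya and van Handel (2024, Section 2.2.2) transfer this to other entries. In the present model their error is of order $n^{-1/2}$, even for bounded entries.

For non-Gaussian entries, the order $1/n$ is known in more structured models. It follows from the central limit theorems of Bai and Silverstein (2004), Najim and Yao (2016) and Bai et al. (2019), where $R=1$. Hazarika and Paul (2026) obtain it for a fixed number of independent summands with commuting coefficients and Gaussian fourth moments. Belinschi and Capitaine (2017) expand expected resolvents for fixed polynomials in Wigner and deterministic matrices, and Louart (2021) treats independent columns under weak moment assumptions.

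Local laws (Knowles and Yin, 2017; Erdős et al., 2019; Fan et al., 2026; Ma and Misiakiewicz, 2026) come much closer to the real axis than this paper does. They use high moments, together with independent columns or decaying correlations.

On the scale $1/n$, exponential concentration is classical for bounded or log-Sobolev entries (Guionnet and Zeitouni, 2000; see also Delyon, 2010), and variance bounds hold under four moments (Shcherbina, 2011). For arbitrary entries, rank arguments give exponential concentration on the scale $n^{-1/2}$ (Guntuboyina and Leeb, 2009).

## 2 Main results

**2.1 Assumption.** There are constants $c_*,\gamma\ge1$ such that

- (B1) $d\le c_*n$,
- (B2) $\|\mathcal L(x)\|_F\le\gamma\|x\|_F$ for all $x\in\mathbb C^{d\times n}$.

**2.2 Remark** (Discussion of assumptions). Condition (B2) says that the covariance matrix of the $dn$ entries of $Y$ has norm at most $\gamma^2$. It follows from (A2) with $\gamma=\sigma^2$. Conditions (A2) and (A4) together force $R\le\sigma^2/\tau$, as the trace of the last matrix in (A4) shows. Here $R$ is unrestricted.

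If $\mathbb E|X_\alpha|^p\le C_p$ for all $\alpha$ and some $p\in[2,4]$, then
$$\ell\le C_pn^{1-p/2},\qquad\Lambda/n\le3c_*C_pn^{1-p/2}.$$
For $p=4$, both $\Lambda$ and $\Lambda_R$ are at most $1+c_*C_4$.

**2.3 Definition** (Spectral domain). For $0<\eta\le1\le\kappa$, let
$$\mathbb D(\eta,\kappa)=\{z\in\mathbb C:\operatorname{dist}(z,[0,\infty))\ge\eta,\ |z|\le\kappa\}.$$
This set contains the domain of Deitmar (2026).

**2.4 Theorem** (Optimal non-asymptotic approximation). *Assume (B1) and (B2), and let $M,\tilde M$ be deterministic with $\|M\|,\|\tilde M\|\le1$. Let $D$ be the supremum over $z\in\mathbb D(\eta,\kappa)$ of any one of*
$$\Big|\frac1n\operatorname{tr}M(\mathbf R-T)\Big|,\quad\Big|\frac1n\operatorname{tr}\tilde M(\tilde{\mathbf R}-\tilde T)\Big|,\quad\frac{\|\hat\delta^{(A)}-\delta^{(A)}\|}{\sum_r\|A_r\|^2},\quad\frac{\|\hat\delta^{(B)}-\delta^{(B)}\|}{\sum_r\|B_r\|^2}.$$
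*There is a universal $k$ such that, with $\mathcal C=(2c_*\gamma\kappa/\eta)^k$, the following hold for all $n$, $R$ and $t\ge0$.*

*a) $\mathbb ED\le\mathcal C\Lambda/n$.*

*b) Without further assumptions,*
$$\mathbb P\Big(D>\mathcal C\,\frac{\Lambda+t}n\Big)\le8\exp\Big(-\frac tR\log\Big(1+\frac{Rt}{\Lambda_R}\Big)\Big).$$

*c) If $\max_\alpha\mathbb E|X_\alpha|^p\le C_p$ for some $p>4$, then for a constant $\mathcal C'=\mathcal C'(\mathcal C,p,C_p)$,*
$$\mathbb P\Big(D>\mathcal C'\,\frac{1+t}n\Big)\le8\exp\Big(-\min\Big(t^2,\frac{t\log n}R\Big)\Big).$$

*d) If $\max_\alpha\mathbb Ee^{|X_\alpha|/b}\le2$, then $\mathbb P(D>\mathcal C''(1+t)/n)\le8e^{-t}$ for a constant $\mathcal C''=\mathcal C''(\mathcal C,b)$.*

Part (c) with $p=6$ and $t=Rn^{(1+\varepsilon)/2}$ recovers the accuracy of Deitmar (2026), with the smaller failure probability $8\exp(-n^{(1+\varepsilon)/2}\log n)$. With $t=\sqrt{2\log n}$, it gives $D=O(\sqrt{\log n}/n)$ almost surely under (A1)–(A4).

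**2.5 Theorem** (Anisotropic approximation). *Assume (B1) and (B2). For every deterministic $M$,*
$$\sup_{z\in\mathbb D(\eta,\kappa)}\|\mathbb E\mathbf R-T\|\le\mathcal C\ell,\qquad\mathbb E\sup_{z\in\mathbb D(\eta,\kappa)}|\operatorname{tr}M(\mathbf R-T)|\le\mathcal C\big(\ell\|M\|_1+\sqrt\ell\,\|M\|_F\big).$$
*The same holds for $\tilde{\mathbf R}$ and $\tilde T$.*

Under four moments, the bias is thus $O(1/n)$ in spectral norm, and $u^*(\mathbf R-T)v$ is $O(n^{-1/2})$ in mean for unit vectors $u,v$.

**2.6 Theorem** (Optimality).

*a) Assume (A1), (A2) and $\frac1n\mathbb E\operatorname{tr}S\ge\tau^2$, and let the entries of $X$ be identically distributed. There are $s\ge1$ and $c,C>0$, depending only on $c_*,\sigma,\tau,R$, such that*
$$\mathbb E\operatorname{tr}\big(\tilde{\mathbf R}(-s)-\tilde T(-s)\big)\ge c\Lambda-C.$$

*b) For each $p\ge4$ there is a constant $C$ with the following property. If $R$ divides $n$ and $CR\le t\le n/C$, then some model with $d=n$, $R$ summands, $\gamma=1$ and iid entries with $\mathbb E|X_\alpha|^p\le C$ satisfies*
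$$\mathbb P\Big(\big|\operatorname{tr}\big(\mathbf R(-81)-T(-81)\big)\big|\ge t\Big)\ge\exp\Big(-C\frac tR\log\big(Rt\,n^{p-4}\big)\Big).$$

The quantity $\frac1n\mathbb E\operatorname{tr}S=\sum_{r,s}\frac1n\operatorname{tr}(A_rA_s^*)\frac1n\operatorname{tr}(B_s^*B_r)$ is at least $\tau^2$ under (A4). Hence, for $\tilde M=I_n$ and $\kappa\ge s$, *every* model satisfying (A1), (A2) and (A4) with iid entries has
$$\mathbb ED+\frac1n\asymp\frac\Lambda n.$$
Truncated moments play the same role in the classical central limit theorem (Hall, 1982). The order $1/n$ is attained by Gaussian fluctuations (Bai and Silverstein, 2004). Part (b) matches Theorem 2.4(b) for $p=4$, and the term $t\log(n)/R$ in Theorem 2.4(c) for $p>4$, up to constants in the exponent.

**2.7 Corollary** (Eigenvalue distribution). *Assume (B1) and (B2). For $f\in C_c^\infty(\mathbb R)$,*
$$\mathbb E\Big|\frac1n\operatorname{tr}f(\tilde S)-\int f\,d\nu\Big|\le C(f,c_*,\gamma)\frac\Lambda n.$$

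**2.8 Remark** (Examples). Condition (B2) covers the following models.

1. *Moving averages* $Y_t=\sum_{k<t}\Psi_kX_{t-k}$ of the columns, with any number of non-commuting coefficients, if $\sup_{|\zeta|=1}\|\sum_k\Psi_k\zeta^k\|\le\gamma$.
2. *Variance profiles* $Y_{ij}=s_{ij}X_{ij}$ with $|s_{ij}|\le\gamma$.
3. *Arbitrary unitary transformations* of the $dn$ entries of $X$.

## 3 Supporting theorems

Except in Section 9, $C$ denotes a quantity bounded by a universal power of $2c_*\gamma\kappa/\eta$. Its value may change from line to line.

**3.1 Definition** (Admissible arrays and parameters). An array $x=(x_\alpha)$ is *admissible* if its entries are independent and centered with $\mathbb E|x_\alpha|^2\le1$. Put $\theta=\eta/(4\sqrt\kappa)$. Let $\mathcal O$ be the set of even matrices $\Omega$ with $\operatorname{Im}\Omega\succeq\theta I$ and $\|\Omega\|\le2\sqrt\kappa$. For $\Omega\in\mathcal O$, write
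$$G=G(x)=(H(x)-\Omega)^{-1},\qquad\text{so that}\quad\|G\|\le1/\theta.$$

For $z\in\mathbb D(\eta,\kappa)$ one has $\eta\le|z-(\operatorname{Re}w)^2|\le2|w|\operatorname{Im}w$, hence $\operatorname{Im}w\ge2\theta$. Therefore
$$w+\zeta K\in\mathcal O\quad\text{if $K$ is even, }\|K\|\le1\text{ and }|\zeta|\le\theta.\tag{3.1}$$

The first theorem is proved by the entropy method, in the spirit of the Bennett-type inequality of Maurer (2012).

**3.2 Theorem** (Concentration). *Let $x$ be admissible, $\Omega\in\mathcal O$, and $F=\operatorname{tr}KG$ with $K$ deterministic.*

*a) If $\mathbb E|x_\alpha|^4\le n\mu_\alpha$ with $\mu_\alpha\ge1/n$, then*
$$\operatorname{Var}F\le C\|K\|_F^2\max_\alpha\mu_\alpha\qquad\text{and}\qquad\operatorname{Var}F\le C\|K\|^2\Big(1+\frac1n\sum_\alpha\mu_\alpha\Big).$$

*b) Put $y_\alpha=|x_\alpha|+2$, $\beta(y)=C\min(R,Ry/\sqrt n,y)$ and*
$$\Theta(\lambda)=\max_\alpha\mathbb E\big[y_\alpha^2e^{\lambda\beta(y_\alpha)}\big]+\sum_\alpha\mathbb E\big[\min(y_\alpha^4/n^2,R^2)\,e^{\lambda\beta(y_\alpha)}\big].$$
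*If $\|K\|\le1$, then $\log\mathbb E\exp(\lambda\operatorname{Re}(F-\mathbb EF))\le C\lambda^2\Theta(\lambda)$ for all $\lambda\ge0$.*

**3.3 Theorem** (Expected resolvent). *Let $x$ be admissible with $\max_\alpha\mathbb E|x_\alpha|^4\le n\mu$, where $1/n\le\mu\le16$. For $\Omega\in\mathcal O$,*
$$\|\mathbb EG-\Gamma_x(\Omega)\|\le C\sqrt\mu\qquad\text{and}\qquad\|(\mathbb EG)^{\rm ev}-\Gamma_x(\Omega)\|\le C\mu.$$

The last theorem replaces the largest fourth moment by the average. It refines Lindeberg's exchange argument (cf. Chatterjee, 2006).

**3.4 Theorem** (Universality). *Let $x$ be admissible with $\mathbb E|x_\alpha|^4\le n\mu_\alpha$, where $3/n\le\mu_\alpha\le16$. Let $g$ be the admissible Gaussian array with $\mathbb E|g_\alpha|^2=\mathbb E|x_\alpha|^2$ and $\mathbb Eg_\alpha^2=\mathbb Ex_\alpha^2$. For $z\in\mathbb D(\eta,\kappa)$, $\Omega=w$ and even $K$ with $\|K\|\le1$,*
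$$\big|\mathbb E\operatorname{tr}K\big(G(x)-G(g)\big)\big|\le\frac Cn\sum_\alpha\mu_\alpha.$$

## 4 Proof of Theorem 3.2

For $\alpha=(i,j)$ and $y\in\mathbb C$, set
$$U_\alpha=\frac{\mathcal L(e_ie_j^\top)}{\sqrt n},\quad V_\alpha=\begin{pmatrix}0&U_\alpha\\0&0\end{pmatrix},\quad W_\alpha(y)=yV_\alpha+\bar yV_\alpha^*,\quad P_\alpha=(V_\alpha V_\alpha^*+V_\alpha^*V_\alpha)^{1/2}.$$
Then $H(x)=\sum_\alpha W_\alpha(x_\alpha)$ and $W_\alpha(y)^2=|y|^2P_\alpha^2$. Inside a norm, an outer factor $W_\alpha(y)$ may therefore be replaced by $|y|P_\alpha$. All lemmas are proved in Section 10.

**4.1 Lemma** (Basic bounds). *One has $\|P_\alpha\|_F^2\le2\gamma^2/n$, $\operatorname{rank}P_\alpha\le2\min(R,n)$ and $\sum_\alpha P_\alpha^2\preceq c_*\gamma^2I$. For every $K$,*
$$\sum_\alpha\big(|\operatorname{tr}KV_\alpha|^2+|\operatorname{tr}KV_\alpha^*|^2\big)\le\frac{\gamma^2}n\|K\|_F^2.\tag{4.1}$$

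i) *Changing one entry.* Fix a realization $x$ and add $y$ to $x_\alpha$. Let $G'$ be the new resolvent, $W=W_\alpha(y)$ and $L=GKG$. Since $G'-G=-GWG+GWG'WG$, the change of $F$ is
$$\nabla=-\operatorname{tr}LW+\operatorname{tr}LWG'W.$$
With $p_\alpha=|\operatorname{tr}LV_\alpha|^2+|\operatorname{tr}LV_\alpha^*|^2$ and $q_\alpha=\|LP_\alpha\|_F^2$, this gives
$$|\nabla|^2\le C\big(|y|^2p_\alpha+|y|^4q_\alpha/n\big).\tag{4.2}$$
By Lemma 4.1, every realization satisfies
$$\sum_\alpha p_\alpha\le\frac Cn\|K\|_F^2,\qquad\sum_\alpha q_\alpha\le C\|K\|_F^2,\qquad q_\alpha\le\frac Cn\|K\|^2.\tag{4.3}$$

The matrix $G'-G=-GWG'$ has rank at most $2R$ and norm at most $2/\theta$. Its trace norm is at most $C|y|\|P_\alpha\|_1\le C|y|\sqrt{\min(R,n)/n}$. For $\|K\|\le1$ it follows that
$$|\nabla|\le\beta(|y|),\qquad|\nabla|^2\le C\big(|y|^2p_\alpha+\min(|y|^4/n^2,R^2)\big).\tag{4.4}$$

ii) *Variance.* Take $y=x_\alpha'-x_\alpha$ for an independent copy $x_\alpha'$, and let $\mathbb E'$ integrate over this copy. Let $\operatorname{Var}_\alpha F$ be the variance of $F$ given all entries other than $x_\alpha$. It does not depend on $x_\alpha$, and it is at most $\mathbb E'|\nabla|^2$ for every value of $x_\alpha$.

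On the event $\{|x_\alpha|\le2\}$, (4.2) thus gives $\operatorname{Var}_\alpha F\le C(p_\alpha+\mu_\alpha q_\alpha)$. This event has probability at least $3/4$ and is independent of $\operatorname{Var}_\alpha F$. Hence
$$\tfrac34\,\mathbb E\operatorname{Var}_\alpha F\le C\,\mathbb E[p_\alpha+\mu_\alpha q_\alpha].$$
The Efron–Stein inequality and (4.3) prove (a).

iii) *Entropy.* Let $f=\operatorname{Re}F$, which is bounded. For a positive variable $Z$ and any constant $c>0$,
$$\operatorname{Ent}Z:=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ\le\mathbb E[Z\log(Z/c)-Z+c].$$
Apply this in the coordinate $\alpha$ with $c=e^{\lambda f(x)}$. As $ue^u-e^u+1\le u^2e^{|u|}$, one obtains for every value of $x_\alpha$
$$\operatorname{Ent}_\alpha e^{\lambda f}\le\lambda^2e^{\lambda f(x)}\,\mathbb E'\big[|\nabla|^2e^{\lambda|\nabla|}\big].$$
The left side does not depend on $x_\alpha$. Restrict to $\{|x_\alpha|\le2\}$ as in (ii), and use (4.4) and $\sum_\alpha p_\alpha\le C$. The subadditivity of entropy (Boucheron et al., 2013, Chapter 4) gives
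$$\operatorname{Ent}e^{\lambda f}\le\sum_\alpha\mathbb E\operatorname{Ent}_\alpha e^{\lambda f}\le C\lambda^2\Theta(\lambda)\,\mathbb Ee^{\lambda f}.$$
This says that $\frac d{d\lambda}\big(\frac1\lambda\log\mathbb Ee^{\lambda f}\big)\le C\Theta(\lambda)$. Since $\Theta$ is non-decreasing, integration from $0$ proves (b). ∎

## 5 Proof of Theorem 3.3

Two lemmas are needed. The first absorbs an error into the spectral parameter, a device of Haagerup and Thorbjørnsen (2005). The second is a variant of the estimate for crossing terms in Bandeira et al. (2023).

**5.1 Lemma** (Stability with parity). *Let $\Omega\in\mathcal O$. Suppose that $\operatorname{Im}Q\succ0$, $\|Q\|\le1/\theta$ and $-Q^{-1}=\Omega+\mathcal E+\mathcal S_x[Q]$. Then*
$$\|Q-\Gamma_x(\Omega)\|\le C\|\mathcal E\|,\qquad\|Q^{\rm ev}-\Gamma_x(\Omega)\|\le C\big(\|\mathcal E^{\rm ev}\|+\|\mathcal E\|^2\big).$$

**5.2 Lemma** (Matrices with small covariance). *Let $\Delta$ be a random matrix with $\mathbb E|\operatorname{tr}K\Delta|^2\le\varsigma\|K\|_F^2$ for all $K$. For deterministic matrices $Q,Q'$ and vectors $v$,*
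$$\mathbb E\|Q\Delta Q'\|_F^2\le\varsigma\|Q\|_F^2\|Q'\|_F^2,\tag{5.1}$$
$$\sum_\alpha\big(\|\mathbb E[\Delta V_\alpha\Delta]v\|^2+\|\mathbb E[\Delta V_\alpha^*\Delta]v\|^2\big)\le\frac{\gamma^2\varsigma}n\,\mathbb E\|\Delta v\|^2.\tag{5.2}$$
*For (5.1), the hypothesis is needed only for $K$ of rank one.*

i) *Negligible terms.* Put $\bar G=\mathbb EG$ and $\Delta=G-\bar G$. By Theorem 3.2(a), Lemma 5.2 applies with $\varsigma=C\mu$. Fix unit vectors $u,v$ and define
$$a_\alpha=\|P_\alpha u\|,\quad b_\alpha=(\mathbb E\|P_\alpha Gv\|^2)^{1/2},\quad c_\alpha=\|\mathbb E[\Delta V_\alpha\Delta]v\|+\|\mathbb E[\Delta V_\alpha^*\Delta]v\|.$$
Lemma 4.1 and (5.2) give $\sum a_\alpha^2\le C$, $\sum b_\alpha^2\le C$ and $\sum c_\alpha^2\le C\mu/n\le C\mu^2$. Thus
$$\sum_\alpha a_\alpha(\mu b_\alpha+c_\alpha)\le C\mu.\tag{5.3}$$
For fixed $\alpha$, write $Q\approx Q'$ if $|u^*\mathbb E[Q-Q']v|\le Ca_\alpha(\mu b_\alpha+c_\alpha)$.

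Let $G_\alpha$ be the resolvent with $x_\alpha$ set to zero. Put $W=W_\alpha(x_\alpha)$ and $W'=W_\alpha(x'_\alpha)$, where $x_\alpha'$ is an independent copy. From $G_\alpha=G+G_\alpha WG$ one gets $\|P_\alpha G_\alpha v\|\le C\|P_\alpha Gv\|$ on $\{|x_\alpha|\le2\}$. Since $G_\alpha$ is independent of $x_\alpha$, it follows that $\mathbb E\|P_\alpha G_\alpha v\|^2\le Cb_\alpha^2$.

For any $Z_k\in\{W,W'\}$ and $Q_k\in\{G,G_\alpha\}$,
$$|u^*Z_1Q_1Z_2Q_2Z_3Q_3Z_4G_\alpha v|\le\frac Cn(|x_\alpha|+|x'_\alpha|)^4\,a_\alpha\|P_\alpha G_\alpha v\|.$$
By independence, therefore,
$$Z_1Q_1Z_2Q_2Z_3Q_3Z_4G_\alpha\approx0.\tag{5.4}$$

ii) *Expansion in one entry.* The resolvent identity gives
$$WG=WG_\alpha-(WG_\alpha)^2+(WG_\alpha)^3-(WG_\alpha)^2WGWG_\alpha.$$
The first term is centered, and the last is of type (5.4). So $WG\approx-(W'G_\alpha)^2+(W'G_\alpha)^3$.

Next, $G_\alpha$ is replaced by $G$. With $N=G-G_\alpha=-GWG_\alpha$,
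$$(W'G)^2-(W'G_\alpha)^2=W'NW'G_\alpha+W'G_\alpha W'N+(W'N)^2.$$
The last term is of type (5.4). In the other two, insert $N=-G_\alpha WG_\alpha+G_\alpha WGWG_\alpha$. The terms linear in $W$ are centered, and the rest are of type (5.4). Likewise,
$$(W'G)^3-(W'G_\alpha)^3=\sum_{k=0}^2(W'G)^kW'N(W'G_\alpha)^{2-k}$$
consists of terms of type (5.4). Hence $WG\approx-(W'G)^2+(W'G)^3$.

iii) *Replacing $G$ by its mean.* As $W'$ and $G$ are independent,
$$\mathbb E(W'G)^2=\mathbb E(W'\bar G)^2+\mathbb E(W'\Delta)^2,$$
$$\mathbb E(W'G)^3=\mathbb E(W'\bar G)^3+\mathbb E[W'\bar G(W'\Delta)^2]+\mathbb E[W'\Delta(W'G)^2].$$
Condition on $x'_\alpha$ and use $\mathbb E|x_\alpha|^3\le\sqrt{n\mu}$. Between $u^*$ and $v$, the two terms containing $(W'\Delta)^2$ are at most $a_\alpha c_\alpha$ and $C\sqrt\mu\,a_\alpha c_\alpha$ in modulus. By Cauchy–Schwarz and (5.1), the last term is at most
$$C\,\mathbb E\big[\|u^*W'\Delta W'\|\,\|W'Gv\|\big]\le C\sqrt{\mu/n}\;\mathbb E|x_\alpha|^3\,a_\alpha b_\alpha\le C\mu\,a_\alpha b_\alpha.$$
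So $WG\approx-(W'\bar G)^2+(W'\bar G)^3$.

Sum over $\alpha$, using $I+\Omega G=H(x)G$ and (5.3). Since $u,v$ were arbitrary,
$$I+\Omega\bar G=-\mathcal S_x[\bar G]\bar G+\mathcal T[\bar G,\bar G]\bar G+\mathcal N,\qquad\|\mathcal N\|\le C\mu,\tag{5.5}$$
where $\mathcal T[K,K']=\sum_\alpha\mathbb E[W_\alpha(x_\alpha)KW_\alpha(x_\alpha)K'W_\alpha(x_\alpha)]$. Moreover,
$$|u^*\mathcal T[K,K']v|\le\|K\|\|K'\|\sum_\alpha\mathbb E|x_\alpha|^3\|P_\alpha\|\|P_\alpha u\|\|P_\alpha v\|\le C\sqrt\mu\,\|K\|\|K'\|.\tag{5.6}$$

iv) *Inverting $\bar G$.* For a unit vector $u$, one has $1\le\|G^*u\|\,\|(H(x)-\Omega)u\|$, and $\mathbb E\|(H(x)-\Omega)u\|^2\le C$ by Lemma 4.1. Thus $\mathbb E\|G^*u\|^2\ge1/C$. Since $\operatorname{Im}G=G(\operatorname{Im}\Omega)G^*$, this gives $\operatorname{Im}\bar G\succeq I/C$ and $\|\bar G^{-1}\|\le C$. Equation (5.5) becomes
$$-\bar G^{-1}=\Omega+\mathcal E+\mathcal S_x[\bar G],\qquad\mathcal E=-\mathcal T[\bar G,\bar G]-\mathcal N\bar G^{-1},\qquad\|\mathcal E\|\le C\sqrt\mu.$$

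v) *Parity.* Put $\Gamma=\Gamma_x(\Omega)$. Lemma 5.1 gives $\|\bar G-\Gamma\|\le C\sqrt\mu$, which is the first claim. By (5.6), $\|\mathcal T[\bar G,\bar G]-\mathcal T[\Gamma,\Gamma]\|\le C\mu$. The matrix $\Gamma$ is even by (1.5), so $\mathcal T[\Gamma,\Gamma]$ is odd. Hence $\|\mathcal E^{\rm ev}\|\le C\mu$, and Lemma 5.1 gives the second claim. ∎

## 6 Proof of Theorem 3.4

i) *Odd parts are small.* Consider any array as in Theorem 3.3. Since $\Gamma_x(\Omega)$ is even, Theorems 3.2(a) and 3.3 give $\mathbb E|u^*G^{\rm od}v|^2\le C\mu$ for unit vectors $u,v$ and all $\Omega\in\mathcal O$.

At $\Omega=w$, the matrix $L=GKG$ is the derivative at $0$ of $\zeta\mapsto(H(x)-w-\zeta K)^{-1}$. By (3.1) and Cauchy's formula, the same bound holds for $L^{\rm od}$. Now (5.1) gives, for deterministic $W$,
$$\mathbb E\|WG^{\rm od}W\|_F+\mathbb E\|WL^{\rm od}W\|_F\le C\sqrt\mu\,\|W\|_F^2.\tag{6.1}$$

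ii) *Exchanging the entries.* Take $g$ independent of $x$. Replace $x_\alpha$ by $g_\alpha$ one position at a time, in order of non-increasing $\mu_\alpha$. When $\alpha$ is reached, all other entries have fourth moment at most $n\mu_\alpha$, because the Gaussian ones have fourth moment at most $3$.

Let $G$ and $L$ belong to the current array with entry $\alpha$ set to zero. Then (6.1) holds with $\mu=\mu_\alpha$. If this entry is set to $y$ and $W=W_\alpha(y)$, the new resolvent $G'$ satisfies
$$\operatorname{tr}KG'=\operatorname{tr}KG-\operatorname{tr}LW+\operatorname{tr}LWGW-\operatorname{tr}LWGWGW+\operatorname{tr}LWGWGWG'W.$$
The first three terms have the same expectation for $y=x_\alpha$ and $y=g_\alpha$. The last is at most $C|y|^4/n^2$ in modulus and contributes at most $C\mu_\alpha/n$.

Odd matrices have trace zero, so $\operatorname{tr}L^{\rm ev}WG^{\rm ev}WG^{\rm ev}W=0$. Replacing $L,G,G$ by their even parts one after another yields
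$$|\operatorname{tr}LWGWGW|\le C\|W\|_F\big(\|WL^{\rm od}W\|_F+\|WG^{\rm od}W\|_F\big).\tag{6.2}$$
By (6.1), this has expectation at most $C\sqrt{\mu_\alpha}\,n^{-3/2}\,\mathbb E|y|^3\le C\mu_\alpha/n$. Summing over $\alpha$ proves the theorem. ∎

## 7 Proof of Proposition 1.1

Direct computation gives
$$\mathcal S_X[\operatorname{diag}(K,\tilde K)]=\operatorname{diag}\Big(\sum_{r,s}\tfrac1n\operatorname{tr}(B_s^*B_r\tilde K)A_rA_s^*,\ \sum_{r,s}\tfrac1n\operatorname{tr}(A_rA_s^*K)B_s^*B_r\Big).$$
So (1.2), with its sign condition, is (1.3) for $\Omega=w$ and $\Gamma=w\mathbf T$, where $\mathbf T=\operatorname{diag}(T,\tilde T)$. Since $\Gamma_X(w)$ is even, existence, uniqueness and holomorphy follow from Section 1.3. In particular, $\Gamma_X(w)$ is the same for all admissible arrays with unit variances.

Let $\operatorname{Im}z>0$. The iterates $\mathbf T_k=\Gamma_k/w$ from (1.4) satisfy $\mathbf T_0=-I/z$ and
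$$\mathbf T_{k+1}=-(z+\mathcal S_X[z\mathbf T_k])^{-1},\qquad z\mathbf T_{k+1}=-(I+\mathcal S_X[\mathbf T_k])^{-1}.$$
By induction, $\operatorname{Im}\mathbf T_k\succeq0$ and $\operatorname{Im}(z\mathbf T_k)\succeq0$. In the limit, the first identity gives $\operatorname{Im}\mathbf T\succ0$. The second gives $\mathbf iy\mathbf T(\mathbf iy)\to-I$ as $y\to\infty$, because $\|\mathbf T(\mathbf iy)\|\le\sqrt2/y$.

Hence $\frac1n\operatorname{tr}\tilde T$ is the Stieltjes transform of a probability measure. The iterates also show $\mathbf T(\bar z)=\mathbf T(z)^*$, so this measure has no mass on $(-\infty,0)$.

Under (A4), the $A_r$ are linearly independent. Thus $\operatorname{Im}\delta^{(A)}=(\frac1n\operatorname{tr}A_rA_s^*\operatorname{Im}T)_{r,s}\succ0$, and similarly $\operatorname{Im}\delta^{(B)}\succ0$. These are the conditions that single out the solution in Deitmar (2026). ∎

## 8 Proof of Theorems 2.4 and 2.5

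In this section $\Omega=w$. Large entries are removed by a truncation whose remainder is conditionally centered.

**8.1 Lemma** (Martingale truncation). *On an extended probability space there is an admissible array $\hat X$ such that the pairs $(X_\alpha,\hat X_\alpha)$ are independent, $\mathbb E|\hat X_\alpha|^4\le16n\ell_\alpha$, and almost surely*
$$\mathbb E[X_\alpha\mid\hat X_\alpha]=\hat X_\alpha,\qquad\mathbb E\big[|X_\alpha-\hat X_\alpha|^2\mid\hat X_\alpha\big]\le4\ell_\alpha.\tag{8.1}$$

**8.2 Lemma** (Cost of truncation). *Let $x,\hat x$ be admissible arrays such that the pairs $(x_\alpha,\hat x_\alpha)$ are independent and satisfy (8.1). Then $\|\Gamma_x(w)-\Gamma_{\hat x}(w)\|\le C\ell$. Moreover $G(x)-G(\hat x)=\Phi_1+\Phi_2$, where for all $K$,*
$$\mathbb E\Phi_1=0,\quad\mathbb E|\operatorname{tr}K\Phi_1|^2\le\frac{C\ell}n\|K\|_F^2,\quad\mathbb E|\operatorname{tr}K\Phi_2|\le C\ell\|K\|_1,\quad\mathbb E\|\Phi_2\|_1\le C\Lambda.$$

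i) *Reduction to a fixed $z$.* Put $\hat G=G(\hat X)$ and $\Gamma=\Gamma_X(w)$. The identity $(H-w)^{-1}=(H+w)(H^2-z)^{-1}$ shows that $G(X)^{\rm ev}=w\operatorname{diag}(\mathbf R,\tilde{\mathbf R})$. For even $K$, define
$$\xi_K(z)=\operatorname{tr}\big(K\operatorname{diag}(\mathbf R-T,\tilde{\mathbf R}-\tilde T)\big).$$
Then
$$w\,\xi_K=\operatorname{tr}K\Phi_1+\operatorname{tr}K(\hat G-\mathbb E\hat G)+\operatorname{tr}K\big((\mathbb E\hat G)^{\rm ev}-\Gamma\big)+\operatorname{tr}K\Phi_2.\tag{8.2}$$

Let $m$ be the uniform distribution on $\mathbb D(\eta/2,2\kappa)$. For any vector-valued function $\xi$ holomorphic on $\mathbb C\setminus[0,\infty)$, the mean value property gives
$$\sup_{\mathbb D(\eta,\kappa)}|\xi|\le C\int|\xi|\,dm.\tag{8.3}$$
All earlier results are now used on this larger domain.

ii) *Theorem 2.5.* Apply Theorems 3.2(a) and 3.3 to $\hat X$ with $\mu=16\ell$. With Lemma 8.2, they give
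$$\|(\mathbb E\hat G)^{\rm ev}-\Gamma\|\le C\ell,\qquad\|\mathbb EG(X)-\mathbb E\hat G\|\le C\ell,\qquad\operatorname{Var}(\operatorname{tr}K\hat G)\le C\ell\|K\|_F^2.$$
The first two bounds prove the first claim. By (8.2), $\mathbb E|\xi_K|\le C(\ell\|K\|_1+\sqrt\ell\|K\|_F)$, and (8.3) proves the second.

iii) *The averaged bias.* Let $K$ be even with $\|K\|\le1$. Let $\hat g$ be the Gaussian array with the second moments of $\hat X$. Obtain $g$ by adding to each $\hat g_\alpha$ an independent centered Gaussian of variance $1-\mathbb E|\hat X_\alpha|^2\le4\ell_\alpha$. Then $g$ has unit variances, and $(g,\hat g)$ satisfies (8.1).

Use Theorem 3.4 with $\mu_\alpha=16\ell_\alpha$, then Lemma 8.2 for $(g,\hat g)$, and then Theorem 3.3 for $g$ with $\mu=3/n$. Since $\Gamma_g(w)=\Gamma$,
$$|\operatorname{tr}K(\mathbb E\hat G-\Gamma)|\le C\Lambda+C\Lambda+C\|K\|_1/n\le C\Lambda.\tag{8.4}$$

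iv) *Theorem 2.4(a).* Take finitely many even $K_k$ with $\|K_k\|\le1$, and weights $\pi_k\ge0$ with sum one. Put $\xi=(\xi_{K_k})_k$ and $|\xi|^2=\sum_k\pi_k|\xi_{K_k}|^2$.

Each choice of $D$ satisfies $nD\le\sup|\xi|$ for such a family. For the first two choices, one matrix suffices. For the third, take
$$K_{rs}=\frac{\operatorname{diag}(A_rA_s^*,0)}{\|A_r\|\|A_s\|}$$
with weights proportional to $\|A_r\|^2\|A_s\|^2$, omit zero coefficients, and bound the spectral norm by the Frobenius norm. The fourth choice is symmetric.

For each $K_k$, the first three terms of (8.2) have $L^2$-norm at most $C\Lambda$, by Lemma 8.2, Theorem 3.2(a) and (8.4). The last term is at most $\|\Phi_2\|_1$ for all $k$ at once. Hence $\mathbb E|\xi|\le C\Lambda$, and (8.3) proves (a).

v) *Exponential moments.* Put $\xi^\circ=w(\xi-\mathbb E\xi)$, whose components are $\operatorname{tr}K_k(G(X)-\mathbb EG(X))$. The function $s\mapsto\cosh(\lambda\sqrt s/2)$ is convex, so
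$$e^{\lambda|\xi^\circ|/2}\le2\sum_k\pi_k\cosh(\lambda|\xi^\circ_k|/2)\le2\sum_k\pi_k\sum_{j=0}^3\exp\big(\lambda\operatorname{Re}(\mathbf i^j\xi^\circ_k)\big).$$
Let $\Upsilon=\frac12\int|\xi^\circ|\,dm$. By (8.3), step (iv), Jensen's inequality and Theorem 3.2(b) for $X$,
$$nD\le C(\Lambda+\Upsilon),\qquad\mathbb Ee^{\lambda\Upsilon}\le8\exp\big(C\lambda^2\Theta(\lambda)\big).$$

vi) *Theorem 2.4(b).* Since $\beta\le CR$, one has $\Theta(\lambda)\le C\Lambda_Re^{C\lambda R}$. After dividing $\Upsilon$ by a constant $C$,
$$\mathbb Ee^{\lambda\Upsilon}\le8\exp(\Lambda_R\lambda^2e^{\lambda R})\qquad(\lambda\ge0).$$
Take $\lambda=\frac1{2R}\log(1+Rt/\Lambda_R)$. Then $\Lambda_R\lambda e^{\lambda R}\le\frac{\Lambda_R}R(e^{2\lambda R}-1)=t$. Markov's inequality gives $\mathbb P(\Upsilon>3t)\le8e^{-2\lambda t}$, as required.

vii) *Theorem 2.4(c) and (d).* In both cases $\Lambda$ is bounded, and constants may now depend on the moment assumption.

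By concavity, $\min(1,y/\sqrt n)\log(1+\sqrt n)\le\log(1+y)$. So for a small $c>0$ and $\lambda\le c\log(n)/R$, one has $e^{\lambda\beta(y)}\le(1+y)^{p-4}$. In case (c), $\Theta$ is thus bounded on this range. After rescaling, $\mathbb Ee^{\lambda\Upsilon}\le8e^{\lambda^2}$ for $0\le\lambda\le\log(n)/R$. The choice $\lambda=\min(t,\log(n)/R)$ gives $\mathbb P(\Upsilon>2t)\le8e^{-\lambda t}$.

In case (d), the bound $\beta(y)\le Cy$ shows that $\Theta(\lambda)$ is bounded for $\lambda\le1/(2Cb)$. After rescaling, $\mathbb Ee^\Upsilon\le8e$, so $\mathbb P(\Upsilon>1+t)\le8e^{-t}$. ∎

### 8.1 Proof of Corollary 2.7

Let $k$ be the exponent in Theorem 2.4. Choose an almost analytic extension $\tilde f$ of $f$, with compact support in $\{|\operatorname{Im}z|\le1\}$ and $|\bar\partial\tilde f(z)|\le C_f|\operatorname{Im}z|^k$. By the Helffer–Sjöstrand formula, the difference to be bounded equals
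$$\frac1\pi\int_{\mathbb C}\bar\partial\tilde f(z)\,\frac1n\operatorname{tr}\big(\tilde{\mathbf R}(z)-\tilde T(z)\big)\,d^2z.$$
Apply Theorem 2.4(a) with $\eta=|\operatorname{Im}z|$ under the integral. ∎

## 9 Proof of Theorem 2.6

Constants in this section depend on the parameters named in the theorem. Steps (i)–(iv) prove (a), with $\gamma=\max(1,\sigma^2)$. Steps (v) and (vi) prove (b).

i) *Interpolation.* For $\epsilon\in(0,1]$, put $s=\epsilon^{-2}$ and $Q(x)=(I+\mathbf i\epsilon H(x))^{-1}$. Then $\|Q\|\le1$. The spectrum of $H$ is symmetric, so
$$\operatorname{tr}Q(X)=2s\operatorname{tr}\tilde{\mathbf R}(-s)+d-n.$$

Let $g$ be an independent Gaussian array with the second moments of $X$. As in Knowles and Yin (2017), let the entries of $x^\vartheta$ independently equal $X_\alpha$ with probability $\vartheta$ and $g_\alpha$ otherwise. For fixed $\alpha$, let $Q_y$ be $Q(x^\vartheta)$ with entry $\alpha$ set to $y$, and let $Z=\mathbf i\epsilon W_\alpha(y)$.

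Up to a polynomial of degree two in $(y,\bar y)$, the trace of $Q_y$ equals
$$h_\alpha(y)=\operatorname{tr}\big[(Q_0Z)^2(Q_y-Q_0)\big]=-\operatorname{tr}\big[(Q_0Z)^3Q_0\big]+\operatorname{tr}\big[(Q_0Z)^4Q_y\big].\tag{9.1}$$
Differentiating $\mathbb E\operatorname{tr}Q(x^\vartheta)$ in $\vartheta$ therefore gives
$$\mathbb E\operatorname{tr}Q(X)-\mathbb E\operatorname{tr}Q(g)=\int_0^1\sum_\alpha\mathbb E\operatorname{Re}\big[h_\alpha(X_\alpha)-h_\alpha(g_\alpha)\big]\,d\vartheta.\tag{9.2}$$

ii) *The leading term is positive.* Put $\varrho=\|Z\|_F$ and $\phi(u)=\min(u,u^2)$. Let $h^0$ be (9.1) with $Q_0,Q_y$ replaced by $I,(I+Z)^{-1}$. The matrix $Z$ has at most $2R$ non-zero eigenvalues $\mathbf i\lambda_k$, and they are symmetric about zero. So $h^0=\sum_k\lambda_k^4/(1+\lambda_k^2)$, and Cauchy–Schwarz gives
$$\frac{\phi(\varrho^2)}{3R}\le\frac{\varrho^4}{2R+\varrho^2}\le h^0\le\phi(\varrho^2).$$

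Let $\Pi$ project onto the range of $P_\alpha$, so that $Z=\Pi Z=Z\Pi$. Let $H_0$ be $H(x^\vartheta)$ with entry $\alpha$ set to zero, and put $\zeta=\epsilon\|H_0\Pi\|$. By the resolvent identity, the matrices $(Q_0-I)\Pi$, $\Pi(Q_0-I)$ and $\Pi(Q_y-(I+Z)^{-1})$ have norm at most $\zeta$.

Replace the factors in (9.1) one at a time, using its first form if $\varrho>1$ and its second form otherwise. This gives
$$|h_\alpha-h^0|\le6\zeta\,\phi(\varrho^2)+\mathbf 1_{\varrho\le1}\big|\operatorname{tr}[(Q_0Z)^3Q_0]\big|.$$
The variable $\zeta$ is independent of $X_\alpha$ and $g_\alpha$, and $\mathbb E\zeta^2\le2Rc_*\gamma^2\epsilon^2$ by Lemma 4.1. Fix $\epsilon$ so small that this implies $6\,\mathbb E\zeta\le1/(6R)$.

iii) *The cubic term.* As in (6.2), $|\operatorname{tr}[(Q_0Z)^3Q_0]|\le C\varrho|y|^2\psi_\alpha$, where
$$\psi_\alpha=\|P_\alpha Q_0^{\rm od}P_\alpha\|_F+\|P_\alpha(Q_0^2)^{\rm od}P_\alpha\|_F.$$
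For $y=X_\alpha$ and $y=g_\alpha$, Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{\varrho\le1}\varrho|y|^2]\le C\sqrt\ell$.

For any $(n\times d)$-matrix $N$, one has $\|U_{ij}NU_{ij}\|_F\le\frac Cn\sum_{r,r'}|(B_rNA_{r'})_{ji}|$. Hence $\sum_\alpha\|P_\alpha K^{\rm od}P_\alpha\|_F^2\le C/n$ whenever $\|K\|\le1$. Apply this to $Q(x^\vartheta)$ and its square. Passing from $Q(x^\vartheta)$ to $Q_0$ changes each norm by at most $C|x_\alpha^\vartheta|n^{-3/2}$.

Thus $\sum_\alpha\mathbb E\psi_\alpha^2\le C/n$ and $\sum_\alpha\mathbb E\psi_\alpha\le C\sqrt d$. Since $\Lambda=1+d\ell$, the cubic terms contribute at most $C\sqrt\Lambda$ to (9.2).

iv) *Summation.* Put $u_\alpha=\epsilon^2n\|U_\alpha\|_F^2/\gamma^2\le1$. Then $\phi(\varrho^2)\ge u_\alpha^2\,\phi(|y|^2/n)$ and $\sum_\alpha u_\alpha=\epsilon^2n\,\mathbb E\operatorname{tr}S/\gamma^2\ge cn^2$. For $y=X_\alpha$, it follows that
$$\sum_\alpha\mathbb E\phi(\varrho^2)\ge\frac\ell n\cdot\frac{(\sum_\alpha u_\alpha)^2}{dn}\ge c\,d\ell.$$
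For $y=g_\alpha$, the same sum is at most $C$. So (9.2) is at least $c\Lambda-C\sqrt\Lambda-C$, which is at least $c'\Lambda-C'$. Theorem 2.4(a), applied to $g$, now proves (a).

v) *A model with rare large entries.* Let $P$ be a permutation matrix with $n/R$ cycles of length $R$. The numbers $\omega_r=\exp(\pi\mathbf ir(r+R)/R)$ are $R$-periodic, and $\sum_{r=1}^R\bar\omega_r\omega_{r+k}=0$ unless $R$ divides $k$ (cf. Chu, 1972). Therefore
$$\mathcal L(x)=R^{-1/2}\sum_{r=1}^R\omega_rP^rxP^{-r}$$
is unitary for the Frobenius norm. The matrix $\sqrt R\,\mathcal L(e_ie_j^\top)$ is a partial isometry of rank $R$, from the coordinates in the cycle of $j$ to those in the cycle of $i$.

Put $q=(144nR)^{-p/2}$. Let $g$ have iid standard complex Gaussian entries. Independently, let $\chi$ have iid entries equal to $\pm1$ with probability $q/2$ each, and zero otherwise. Then
$$X=\sqrt{1-144nRq}\;g+12\sqrt{nR}\,\chi$$
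has standardized entries with bounded $p$-th moments. Write $Y/\sqrt n=Y_0+12\sqrt R\,\mathcal L(\chi)$, and let $\mathbf R_0=(Y_0Y_0^*+81)^{-1}$.

The matrix $\mathcal L(g)$ is again standard Gaussian, so $\mathbb P(\|Y_0\|\le3)\ge0.9$ for large $n$. Also $\mathbb P(\chi=0)\ge1-n^2q\ge0.99$. By Theorem 2.4(a) and Markov's inequality, there is thus a constant $C_1$ such that
$$\mathcal A=\big\{\|Y_0\|\le3,\ |\operatorname{tr}(\mathbf R_0-T(-81))|\le C_1\big\}$$
has probability at least $1/2$. This event depends only on $g$.

vi) *The deviation.* Let $m=\lceil540t/R\rceil$ and $k=mR$. If the constant in the theorem is large enough, then $k\le n/2$ and $t\ge C_1$. Let $\mathcal B$ be the event that $\chi$ has exactly $m$ non-zero entries, with row indices in distinct cycles and column indices in distinct cycles. Then
$$\mathbb P(\mathcal B)\ge\frac{(n/2)^{2m}}{m!}\,q^m(1-q)^{n^2}\ge\frac12\Big(\frac{n^2q}{4m}\Big)^m\ge\exp\Big(-C\frac tR\log(Rt\,n^{p-4})\Big).$$

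On $\mathcal A\cap\mathcal B$, the matrix $Y/\sqrt n-Y_0$ is $12$ times a partial isometry of rank $k$. By Weyl's inequalities, the singular values satisfy $s_j(Y/\sqrt n)\ge9$ for $j\le k$, and $s_j(Y/\sqrt n)\ge s_{j+k}(Y_0)$ for all $j\le n-k$. The increasing function $f(s)=s^2/(s^2+81)$ has $f(9)=\frac12$ and $f(3)=\frac1{10}$. Hence
$$81\operatorname{tr}\big(\mathbf R_0-\mathbf R(-81)\big)=\sum_j\big[f(s_j(Y/\sqrt n))-f(s_j(Y_0))\big]\ge\frac k2-\frac{2k}{10}\ge162\,t.$$
So $|\operatorname{tr}(\mathbf R(-81)-T(-81))|\ge2t-C_1\ge t$ on $\mathcal A\cap\mathcal B$. The two events are independent, which proves (b). ∎

## 10 Proofs of Lemmas

### 10.1 Proof of Lemma 4.1

By (B2), $\|P_\alpha\|_F^2=2\|U_\alpha\|_F^2\le2\gamma^2/n$. The matrix $U_\alpha$ has $n$ columns and is a sum of $R$ matrices of rank at most one, which gives the rank bound. For every $(d\times n)$-matrix $N$,
$$\sum_\alpha|\operatorname{tr}N^*U_\alpha|^2=\frac1n\|\mathcal L^*(N)\|_F^2\le\frac{\gamma^2}n\|N\|_F^2.$$
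Applied to the two off-diagonal blocks of $K$, this proves (4.1).

Taking $N=ue_k^\top$ and summing over $k\le n$ gives $\sum_\alpha\|U_\alpha^*u\|^2\le\gamma^2\|u\|^2$. Taking $N=e_kv^*$ and summing over $k\le d$ gives $\sum_\alpha\|U_\alpha v\|^2\le c_*\gamma^2\|v\|^2$. Together these bound $\sum_\alpha P_\alpha^2$. ∎

### 10.2 Proof of Lemma 5.1

Both left sides are at most $2/\theta$, so one may assume $\|\mathcal E\|\le\theta/4$. Uniqueness in (1.3) then gives $Q=\Gamma_x(\Omega+\mathcal E)$.

The map $\mathcal E\mapsto\Gamma_x(\Omega+\mathcal E)$ is holomorphic and bounded by $2/\theta$ for $\|\mathcal E\|\le\theta/2$. By Cauchy's estimate, its Taylor term of degree $k$ has norm at most $\frac2\theta(2\|\mathcal E\|/\theta)^k$. Summing over $k\ge1$ proves the first bound.

The terms with $k\ge2$ sum to at most $16\|\mathcal E\|^2/\theta^3$. By (1.5), the linear term commutes with conjugation by $J$. Its even part is therefore its value at $\mathcal E^{\rm ev}$, which has norm at most $4\|\mathcal E^{\rm ev}\|/\theta^2$. ∎

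### 10.3 Proof of Lemma 5.2

For (5.1), apply the hypothesis to each entry of $Q\Delta Q'$ and sum.

For (5.2), the $k$-th coordinate of $\mathbb E[\Delta V\Delta]v$ is $\operatorname{tr}VK_k$, where $K_k=\mathbb E[\Delta ve_k^\top\Delta]$. By (4.1), the left side of (5.2) is at most $\gamma^2/n$ times
$$\sum_k\|K_k\|_F^2=\sum_{j,k,l}\big|\mathbb E[(\Delta v)_j\Delta_{kl}]\big|^2=\sum_j\big\|\mathbb E[(\Delta v)_j\Delta]\big\|_F^2.$$
By duality and Cauchy–Schwarz, $\|\mathbb E[\xi\Delta]\|_F^2\le\varsigma\,\mathbb E|\xi|^2$ for every scalar variable $\xi$. The last sum is thus at most $\varsigma\,\mathbb E\|\Delta v\|^2$. ∎

### 10.4 Proof of Lemma 8.1

Work independently for each $\alpha$, and write $x=X_\alpha$. The event $\mathcal A=\{|x|\le\sqrt n\}$ has probability $p_0>0$. Let $x^\circ=x$ on $\mathcal A$. Off $\mathcal A$, let $x^\circ$ be an independent sample from the law of $x$ given $\mathcal A$.

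Then $x^\circ$ is independent of $x\mathbf 1_{\mathcal A^c}$, and $x=x^\circ\mathbf 1_{\mathcal A}+x\mathbf 1_{\mathcal A^c}$. Since $x$ is centered,
$$\hat X_\alpha:=\mathbb E[x\mid x^\circ]=p_0(x^\circ-\mathbb Ex^\circ).$$
This variable is centered, has variance at most one, and generates the same $\sigma$-field as $x^\circ$. Moreover,
$$\mathbb E|\hat X_\alpha|^4\le16p_0\,\mathbb E|x^\circ|^4=16\,\mathbb E[|x|^4\mathbf 1_{\mathcal A}]\le16n\ell_\alpha.$$
Finally, $|x-x^\circ|\le2|x|\mathbf 1_{\mathcal A^c}$. So the conditional variance of $x$ given $x^\circ$ is at most $4\,\mathbb E[|x|^2\mathbf 1_{\mathcal A^c}]\le4\ell_\alpha$. ∎

### 10.5 Proof of Lemma 8.2

Put $\Xi=H(x)-H(\hat x)$ and $\hat G=G(\hat x)$, and define
$$\Phi_1=-\hat G\,\Xi\,\hat G,\qquad\Phi_2=\hat G\,\Xi\,G(x)\,\Xi\,\hat G.$$
Given $\hat x$, the summands $W_\alpha(x_\alpha-\hat x_\alpha)$ of $\Xi$ are independent and centered. So $\mathbb E\Phi_1=0$, and (4.1) applied to $\hat GK\hat G$ bounds $\mathbb E|\operatorname{tr}K\Phi_1|^2$.

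Furthermore, $\mathbb E[\Xi^2\mid\hat x]\preceq4\sum_\alpha\ell_\alpha P_\alpha^2$. The right side has norm at most $C\ell$ and trace at most $C\Lambda$. Hence $\mathbb E\|\Phi_2\|_1\le C\,\mathbb E\|\Xi\|_F^2\le C\Lambda$. For unit vectors $u,v$,
$$\mathbb E|u^*\Phi_2v|\le C\,\mathbb E\big[\|\Xi\hat G^*u\|\,\|\Xi\hat Gv\|\big]\le C\ell.$$
The singular value decomposition of $K$ turns this into the bound on $\mathbb E|\operatorname{tr}K\Phi_2|$.

Lastly, $\mathcal S_x[K]-\mathcal S_{\hat x}[K]=\mathbb E[\Xi K\Xi]$ has norm at most $C\ell\|K\|$. Lemma 5.1 with $Q=\Gamma_{\hat x}(w)$ and $\mathcal E=(\mathcal S_{\hat x}-\mathcal S_x)[Q]$ gives the remaining claim. ∎
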